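\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hmax}{h_{\max}}
\newcommand{\bmax}{b_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sharp Hitting Times for Stochastic Gradient Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Zhang, Liang and Charikar showed that Stochastic Gradient Langevin Dynamics (SGLD), run on a non-convex function in dimension $d$, approaches any target set within $O(d^4/\C^4)$ iterations, where $\C$ is a restricted Cheeger constant. We determine the worst-case rate for $\C\lesssim d^{-1/2}$, with no logarithmic gap. On convex parameter spaces it is $\Theta(\sqrt d/\C^3)$, and the upper bound needs no new assumption on the objective or on the gradient noise. On general parameter spaces it is $\Theta(d/\C^4)$, for objectives that extend smoothly to $\R^d$. The lower bounds cover all stepsizes below a constant. They come from examples in which unbiased gradient noise pushes the iterates away from the target.
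\end{abstract}

\section{Introduction}

Gradient methods for non-convex problems can stall in local minima, even very shallow ones. Stochastic Gradient Langevin Dynamics (SGLD)~\cite{WT} counters this by adding Gaussian noise to each update. The resulting Markov chain may mix very slowly. An optimization algorithm, however, only has to visit a good region once.

Zhang, Liang and Charikar~\cite{ZLC} turned this observation into a general theorem. They attached to every target set $U$ a \emph{restricted Cheeger constant} $\C$, and proved that SGLD reaches a neighborhood of $U$ in $O(d^4/\C^4)$ iterations when the other parameters are fixed. All the difficulty of the landscape is contained in $\C$, which can be exponentially small, so its exponent matters most. The Langevin diffusion needs time $O(\C^{-2})$. The other two powers are the price of a stepsize of order $\C^2$.

Later work has refined this theorem for particular targets. Chen, Du and Tong~\cite{CDT} obtain better bounds for approximate stationary points, and Mangoubi and Vishnoi~\cite{MV} treat noisy convex functions by annealing. Chen, Sekhari and Sridharan~\cite{CSS} reach an $\epsilon$-optimal point in $\widetilde O(\max\{d^3C_P^3,d^2C_P^2/\epsilon^2\})$ steps, where $C_P$ is the Poincar\'e constant, under a regularity condition on a Lyapunov function.

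Guarantees obtained through sampling meet the same exponent. Zou, Xu and Gu~\cite{ZXG} prove a mixing bound of order $d^4/\C^4$ in terms of the global Cheeger constant. The bounds of~\cite{VW,CELSZ,NRRV} for smooth functions are quadratic in the Poincar\'e or log-Sobolev constant, and Cheeger's inequality turns $C_P^2$ into $\C^{-4}$. Discretization errors of first order in the stepsize are known under higher smoothness~\cite{MFWB,LW}, or under strong convexity with Lipschitz noise~\cite{PW}. Those results concern chains on $\R^d$ that mix globally. We know of no earlier result that lowers the exponent $4$ in the setting of~\cite{ZLC}, or shows that it is needed.

\paragraph{Contributions}
We show that the correct exponent depends on the shape of the parameter space. The table lists iteration counts for $\C\le1$, with the other parameters fixed.
\begin{center}
\begin{tabular}{lccc}
Parameter space & Bound of \cite{ZLC} & Our upper bound & Our lower bound ($\C\lesssim d^{-1/2}$)\\ \hline
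convex & $d^4/\C^4$ & $\sqrt d/\C^3+d/\C^2$ & $\sqrt d/\C^3$\\
arbitrary & $d^4/\C^4$ & $d/\C^4$ & $d/\C^4$
\end{tabular}
\end{center}
The first row is our main result. The objective is non-convex, its Hessian need not be continuous, and the law of the gradient noise may depend on the position in any measurable way. In the second row the objective is assumed to extend smoothly to $\R^d$. Without such an extension, that is, under exactly the assumptions of~\cite{ZLC}, we obtain $d^2/\C^4$.

\paragraph{Techniques}
As in~\cite{ZLC}, we compare SGLD with a reversible chain. Ours is the locally balanced kernel of Zanella~\cite{Zan}, and the comparison is in $L^2$. It uses the fact, exploited before in~\cite{DNR,PW}, that Gaussian noise masks centered gradient noise to first order. The cubic bound rests on a discrete counterpart of the integrated Bochner inequality~\cite{BGL} for this kernel, and on a dimension-free trace inequality that controls the rejected steps. The lower bounds are high-dimensional versions of the ratchet of B\"uttiker~\cite{But} and Landauer~\cite{Lan}, which we analyze with correctors as in periodic homogenization~\cite{BLP}.

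\paragraph{Notation}
We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor. The letter $Z$ denotes a standard Gaussian vector, and $H_sv(x)=\E v(x+\sqrt{2s}Z)$. For a subset $A$ of the parameter space $K$, let $A_\rho=\{x\in K:\dist(x,A)\le\rho\}$. The symbols $\lesssim$ and $\asymp$, and $O(\cdot)$ in the proofs, hide universal constants. The letter $c$ denotes a sufficiently small positive universal constant.

\section{Algorithm and main results}

We first recall the setting of~\cite{ZLC}, then state the upper bounds and the lower bounds.

\subsection{The SGLD algorithm}

Let $K\subset\R^d$ be compact, and let $g(x)$ be an unbiased estimate of $\nabla f(x)$. Given a stepsize $\eta$ and an inverse temperature $\xi$, SGLD draws $x_0$ uniformly from $K$ and iterates, with fresh randomness at each step,
\[
y_k=x_{k-1}-\eta\,g(x_{k-1})+\sqrt{2\eta/\xi}\,Z_k,\qquad
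x_k=\begin{cases}y_k&\text{if }y_k\in K\text{ and }|y_k-x_{k-1}|\le D,\\ x_{k-1}&\text{otherwise.}\end{cases}
\]
The output $\widehat x$ is the iterate with the least value of $f$. For a target $U\subset K$ and $\rho>0$, let $\tau=\min\{k:x_k\in U_\rho\}$. Any run of at least $\tau$ iterations satisfies
\begin{equation}\label{goal}
f(\widehat x)\le\sup_{x\in U_\rho}f(x).
\end{equation}

We set the hyperparameter $D$ to $\infty$; Appendix~\ref{app:D} transfers the upper bounds to finite $D$. We also normalize $\xi=1$. The statements for general $\xi$ follow on replacing $(f,\eta,B,L,G,\bmax)$ below by $(\xi f,\eta/\xi,\xi B,\xi L,\xi G,\bmax/\xi)$.

\subsection{Restricted Cheeger constant}

Let $\mu_f$ be the probability measure on $K$ with density proportional to $e^{-f}$. Following~\cite{ZLC}, define
\[
\C_f(V)=\liminf_{\epsilon\searrow0}\ \inf_{A\subset V}\frac{\mu_f(A_\epsilon)-\mu_f(A)}{\epsilon\,\mu_f(A)},
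\]
where $A$ ranges over Borel sets of positive measure. As observed there, the definition gives
\begin{equation}\label{stable}
\C_f(V)\ge e^{-2\sup_K|f-F|}\,\C_F(V).
\end{equation}

\subsection{Non-asymptotic upper bounds}

The following conditions are those of~\cite{ZLC}.

\begin{assumption}[domain, objective and noise]\label{ass}
There are positive numbers $\hmax,B,L,G,\bmax$ such that for all $x,y\in K$:
\begin{itemize}
\item $\Pr(x+\sqrt{2h}Z\in K)\ge1/3$ whenever $h\le\hmax$;
\item $0\le f(x)\le B$ and $|f(y)-f(x)-\nabla f(x)\cdot(y-x)|\le\frac L2|y-x|^2$;
\item $\E g(x)=\nabla f(x)$, and $\E e^{(u\cdot g(x))^2}\le e^{G^2|u|^2}$ whenever $|u|\le\bmax$.
\end{itemize}
\end{assumption}

Jensen's inequality gives $|\nabla f|\le G$ on $K$. Put $\Lambda=G^2+L$. We call $f$ \emph{extendable} if $f$ and $\nabla f$ are the restrictions to $K$ of a function on $\R^d$ and of its gradient, and that gradient is $3L$-Lipschitz. This is automatic when $K$ is convex (Appendix~\ref{app:convex}).

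Fix $U\subset K$, $\rho>0$, $\delta\in(0,1)$ and any number $0<\C\le\C_f(K\setminus U)$. Both upper bounds require
\begin{equation}\label{base}
\eta\le c\min\Big\{\hmax,\ \frac{\bmax^2}{d},\ \frac1{d\Lambda},\ \frac1{\C^2},\ \frac\rho\C\Big\}.
\end{equation}
None of these constraints tightens as $\C\to0$.

\begin{theorem}\label{thm:general}
Suppose that Assumption~\ref{ass} holds. Let $m=d$ if $f$ is extendable, and $m=d^2$ otherwise. If $\eta$ satisfies~\eqref{base} and $\eta\le c\,\C^2/(dG^4+mL^2)$, then with probability at least $1-\delta$,
\begin{equation}\label{hit}
\tau\lesssim\frac{1+B+\log(1/\delta)}{\eta\,\C^2}.
\end{equation}
\end{theorem}

The explicit form of the main theorem of~\cite{ZLC}, which is Theorem~4 there, requires $\eta\le c\,\C^2/(d^3\Lambda^2)$ and has an extra factor $d$ on the right side of~\eqref{hit}.

\begin{proof}[Proof sketch]
An accepted step of SGLD differs from a step of the reversible chain by $\varepsilon=\eta\sqrt{dG^4+mL^2}$ in an $L^2$ sense. If the reversible chain is killed at a small rate on $U_\rho$, its lowest eigenvalue is $\gtrsim\eta\C^2$. A resolvent bound of this size survives the perturbation while $\varepsilon^2\ll\eta\C^2$, and it yields exponential tails for $\tau$. Appendix~\ref{app:general} gives the details.
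\end{proof}

On a convex parameter space, the stepsize can be linear in $\C$.

\begin{theorem}\label{thm:convex}
Suppose that Assumption~\ref{ass} holds and $K$ is convex. If $\eta$ satisfies~\eqref{base} and
\begin{equation}\label{linear}
\eta\le\frac{c\,\C}{\sqrt d\,\Lambda\,\sqrt{\Lambda+1/\hmax+\C/\rho}},
\end{equation}
then~\eqref{hit} holds with probability at least $1-\delta$.
\end{theorem}

For $\C\le1$ and the other parameters fixed, the largest admissible stepsize gives $O(\sqrt d/\C^3+d/\C^2)$ iterations. The parameter $\hmax$ may itself depend on the dimension. For the unit ball it is of order $d^{-2}$, and the bound becomes $O(d^{3/2}/\C^3+d^2/\C^2)$.

\begin{proof}[Proof sketch]
The Bochner inequality shows that a function which is nearly invariant under the chain is nearly affine on the scale of one step. For affine functions only the mean of a step matters. Away from the boundary, the error in the mean is a discrete Laplacian of $\nabla f$, which we sum by parts. The rest is concentrated in a boundary layer of width $\sqrt\eta$. Each part gains a factor $\sqrt\eta$, so the condition on $\varepsilon$ relaxes to $\varepsilon\ll\C$. The proof is in Appendix~\ref{app:convex}.
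\end{proof}

\subsection{Lower bounding the hitting time}

Call $(K,f,g,U)$ a \emph{$(d,\C)$-instance} if $K\subset\R^d$, $f$ is extendable, $\C_f(K\setminus U)\ge\C$, and Assumption~\ref{ass} holds with $\hmax=1$, $B=2$, $\bmax=1/4$ and $L=G=A_0$. Here $A_0$ is a large universal constant. We take $\rho=1$.

\begin{theorem}\label{thm:lower}
There is a universal $c_0\in(0,1)$ with the following property. For every $d\ge3$ and $\eta,\C\in(0,c_0]$ there is a $(d,\C)$-instance on which, with probability at least $1/3$,
\[
f(x_k)\ge\sup_{U_\rho}f+\tfrac12\qquad\text{for all }k\le\frac{c_0}{\eta\,\C^2}\exp\Big(\frac{c_0v}{\C}\Big),
\]
where $v=\min\{\sqrt{\eta d},1\}$. With $v=\min\{\eta\sqrt d,\sqrt\eta\}$ instead, $K$ can be taken to be a ball.
\end{theorem}

Thus~\eqref{hit} has the right order in $\eta$ and $\C$. Moreover, the hitting time can grow exponentially once the stepsize passes $\C^2/d$ in general, or $\C/\sqrt d$ on a ball.

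\begin{proof}[Proof sketch]
We give the gradient noise a periodic covariance. The chain then spends slightly more time where the noise is weak. Combined with a periodic objective, this creates a drift of speed $\eta\sqrt d$, which we point away from the target. A non-convex $K$ can reject proposals in a periodic pattern of wavelength $\sqrt\eta$, which raises the speed to $\sqrt{\eta d}$. The target lies at distance of order $1/\C$. See Appendix~\ref{app:lower}.
\end{proof}

The instance in Theorem~\ref{thm:lower} depends on $\eta$. This suffices for guarantees like that of~\cite{ZLC}, in which the stepsize is chosen from the parameters of the problem. Let $N(d,\C)$ be the least $k$ for which some $\eta\le c_0$ achieves~\eqref{goal} in $k$ iterations, with probability at least $3/4$, on every $(d,\C)$-instance. Define $N_{\rm cvx}(d,\C)$ in the same way for instances with convex $K$.

\begin{corollary}
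If $d\ge3$ and $\C\le c_0/\sqrt d$, then $N_{\rm cvx}(d,\C)\asymp\sqrt d/\C^3$ and $N(d,\C)\asymp d/\C^4$.
\end{corollary}

\begin{proof}
Theorems~\ref{thm:general} and~\ref{thm:convex} give the upper bounds. For the lower bounds, insert $e^s\ge s^j/j!$ into Theorem~\ref{thm:lower}. If $\eta\le1/d$, take $j=1$ in the convex case and $j=2$ in general. If $\eta>1/d$, take $j=2$ and $j=4$, which give $\C^{-4}\ge\sqrt d/\C^3$ and $\C^{-6}\ge d/\C^4$.
\end{proof}

\section{Application to empirical risk minimization}

The upper bounds see the landscape only through $\C$, so they retain the stability that motivates~\cite{ZLC}. Let $F$ be a population risk, and let $f$ be a smoothed empirical risk. The Gaussian smoothing used in~\cite{ZLC} is smooth on all of $\R^d$, so it is extendable.

\begin{corollary}
Suppose that Assumption~\ref{ass} holds, $f$ is extendable and $\sup_K|f-F|\le1/\xi$. Let $\C=\min\{1,\C_{\xi F}(K\setminus U)\}>0$. With a suitable stepsize, SGLD at inverse temperature $\xi$ achieves $F(\widehat x)\le\sup_{U_\rho}F+2/\xi$ with probability at least $1-\delta$ in $Md/\C^4$ iterations. If $K$ is convex, $M(\sqrt d/\C^3+d/\C^2)$ iterations suffice. Here $M$ is polynomial in $(\xi,B,L,G,\hmax^{-1},\bmax^{-1},\rho^{-1},\log(1/\delta))$.
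\end{corollary}

\begin{proof}
By~\eqref{stable}, $\C_{\xi f}(K\setminus U)\ge e^{-2}\C$. Apply Theorems~\ref{thm:general} and~\ref{thm:convex} to $\xi f$, and replace $f$ by $F$ on both sides of~\eqref{goal}.
\end{proof}

\section{Conclusion}

The worst-case hitting time of SGLD is cubic in $1/\C$ on convex parameter spaces and quartic in general, with dimension factors $\sqrt d$ and $d$. Some questions remain. We have not shown that the term $d/\C^2$ is needed when $\C\gg d^{-1/2}$, or that $d^2$ is needed for objectives that are not extendable. Our lower bounds fix the temperature and do not cover stepsizes above a constant. Finally, the quartic example has a very irregular domain. The cubic rate may persist on smooth non-convex domains, such as the spherical shell used for linear classifiers in~\cite{ZLC}.

\appendix

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

Assumption~\ref{ass} and condition~\eqref{base} are in force in this appendix and the next. Hidden constants do not depend on $c$ once $c$ is small. Test functions $u$ are bounded Borel functions on $K$. We set
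\[
\varepsilon=\eta\sqrt{dG^4+mL^2}\le\eta d\Lambda\le c.
\]

\subsection{A reversible reference chain}

For $x\in\R^d$, define the probability measure
\[
\nu_x(dy)\propto e^{-|y-x|^2/(4\eta)-f(y)/2}\,1_K(y)\,dy,
\]
and let $Ru(x)=\nu_x(u)$. We write $m_x$, $\Var_x$ and $\Cov_x$ for the mean, variance and covariance under $\nu_x$. The function $Ru$ is smooth on $\R^d$, with
\begin{equation}\label{grad}
\nabla Ru(x)=\Cov_x(y,u)/(2\eta).
\end{equation}
Let $\pi$ be the first marginal of the probability measure on $K\times K$ with density proportional to $e^{-f(x)/2-|y-x|^2/(4\eta)-f(y)/2}$. Write $\ip\cdot\cdot$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$. The Gaussian kernel is symmetric and positive definite, so $R$ is self-adjoint and $0\le R\le I$. Therefore
\[
\En(u):=\ip u{(I-R)u}=\frac12\iint(u(x)-u(y))^2\,\nu_x(dy)\pi(dx)
\]
satisfies
\begin{equation}\label{energy}
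\|u-Ru\|^2\le\En(u)\le\int\Var_x(u)\,d\pi=\ip u{(I-R^2)u}\le2\En(u).
\end{equation}

Let $p(x)$ be the probability that SGLD accepts its proposal at $x$, and let $Q$ be the transition kernel conditioned on acceptance. The kernel of SGLD is $P=I-p(I-Q)$.

\begin{lemma}\label{lem:step}
We have $d\pi/d\mu_f\asymp1$. For all $x\in K$ and unit vectors $e$, we have $p(x)\ge1/4$, $\nu_x((e\cdot(y-x))^2)\lesssim\eta$, and
\[
|Qu(x)-Ru(x)|\lesssim\varepsilon\sqrt{\Var_x(u)}.
\]
\end{lemma}

Together with~\eqref{grad} and~\eqref{energy}, the lemma gives
\begin{equation}\label{basic}
\eta\|\nabla Ru\|^2\lesssim\En(u),\qquad\|(Q-R)u\|\lesssim\varepsilon\sqrt{\En(u)}.
\end{equation}
We now introduce killing on $U_\rho$. Define
\[
\kappa_0=\eta(\C^2+\C/\rho)\le1,\qquad\kappa=\kappa_01_{U_\rho},\qquad
\En_\kappa(u)=\En(u)+\ip u{\kappa u},\qquad\mathcal A=I-Q+\kappa .
\]

\begin{lemma}\label{lem:poincare}
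For every $u$, we have $\eta\C^2\|u\|^2\lesssim\En_\kappa(u)$.
\end{lemma}

\begin{lemma}\label{lem:tail}
If $0<\lambda\le1$ and $\|\mathcal Au\|\ge\lambda\|u\|$ for every $u$, then $\tau\lesssim(1+B+\log(1/\delta))/\lambda$ with probability at least $1-\delta$.
\end{lemma}

\subsection{Proof of the theorem}

By the definition of $\mathcal A$,
\begin{equation}\label{identity}
\En_\kappa(u)=\ip u{\mathcal Au}+\ip u{(Q-R)u}.
\end{equation}
By~\eqref{basic} and Lemma~\ref{lem:poincare}, the last term is $O(\varepsilon/(\sqrt\eta\,\C))\,\En_\kappa(u)$. The hypothesis on $\eta$ says that $\varepsilon^2\le c\,\eta\C^2$, so this term is at most $\En_\kappa(u)/2$. Hence $\eta\C^2\|u\|^2\lesssim\En_\kappa(u)\le2\|u\|\|\mathcal Au\|$, and Lemma~\ref{lem:tail} applies with $\lambda\asymp\eta\C^2$. \qed

\subsection{Proof of technical lemmas}

\subsubsection{Proof of Lemma~\ref{lem:step}}\label{app:step}

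Fix $x\in K$. Let $\gamma=N(x-\eta\nabla f(x),2\eta I)$, and write $\|\cdot\|_j$ for the norm of $L^j(\gamma)$. Let $\widehat q$ be the law of the SGLD proposal at $x$. Put $r(y)=f(y)-f(x)-\nabla f(x)\cdot(y-x)$ for $y\in K$. Outside $K$, define $r$ through the extension if $f$ is extendable, and set $r=0$ otherwise. Let $\widehat\nu$ be the probability measure proportional to $e^{-r/2}\gamma$. Conditioning $\widehat q$ and $\widehat\nu$ on $K$ gives $Q(x,\cdot)$ and $\nu_x$. We first show that
\begin{equation}\label{Lfour}
\Big\|\frac{d\widehat q}{d\gamma}-1\Big\|_4+\Big\|\frac{d\widehat\nu}{d\gamma}-1\Big\|_4\lesssim\varepsilon,\qquad\Big\|\frac{d\gamma}{d\widehat\nu}\Big\|_2\lesssim1.
\end{equation}

\paragraph{The gradient noise}
Let $\zeta=g(x)-\nabla f(x)$, let $\zeta'$ be an independent copy, and put $b=\min\{\bmax,1/G\}$. Then $\eta d/b^2\le c$. For integers $j\ge2$ we have $|s|^j\le\sqrt{j!}\,(e^{s^2}-1)$. This follows from the power series for even $j$, and by taking a geometric mean for odd $j$. Since $e^{G^2b^2}-1\le2G^2b^2$, every unit vector $e$ satisfies
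\[
\E|e\cdot\zeta|^j\le2^j\,\E|e\cdot g(x)|^j\le M_j:=2^{j+1}\sqrt{j!}\,G^2b^{2-j}.
\]
It follows that $\E|\zeta\cdot\zeta'|^j\le M_j\E|\zeta'|^j\le d^{j/2}M_j^2$. Also $\E\,\zeta\cdot\zeta'=0$.

In the standardized variable $z$ of $\gamma$, the density $d\widehat q/d\gamma$ equals $\E e^{a\cdot z-|a|^2/2}$, where $a=-\sqrt{\eta/2}\,\zeta$. It is the image of the same expression with $\sqrt3a$ in place of $a$ under the Ornstein--Uhlenbeck operator of correlation $1/\sqrt3$. By Nelson's hypercontractivity theorem~\cite{BGL}, that operator is a contraction from $L^2$ to $L^4$. Thus
\[
\Big\|\frac{d\widehat q}{d\gamma}-1\Big\|_4^2\le\E e^{3\eta\,\zeta\cdot\zeta'/2}-1\le4G^4b^4\sum_{j\ge2}\Big(\frac{6\eta\sqrt d}{b^2}\Big)^j\lesssim\eta^2dG^4 .
\]

\paragraph{The Taylor remainder}
We have $|r(y)|\le\frac32L|y-x|^2\lesssim\eta L(1+|z|^2)$. Since $\eta dL\le c$, this gives $\|e^{|r|/2}\|_8\lesssim1$ and $\|e^{-r/2}-1\|_4\lesssim\eta dL$. In particular $\gamma(e^{-r/2})\asymp1$, and~\eqref{Lfour} follows for $m=d^2$. If $f$ is extendable, then $|\nabla r(y)|\le3L|y-x|$. The Gaussian inequality $\|F-\gamma(F)\|_4\lesssim\sqrt\eta\,\|\nabla F\|_4$ of~\cite{Pis}, applied to $F=e^{-r/2}$, then gives $\|F-\gamma(F)\|_4\lesssim\eta\sqrt dL$. This proves~\eqref{Lfour} for $m=d$.

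\paragraph{Conditioning on $K$}
The total variation distance between $\gamma$ and $N(x,2\eta I)$ is at most $\sqrt\eta\,G$. By Assumption~\ref{ass} and~\eqref{Lfour}, both $p(x)=\widehat q(K)$ and $\widehat\nu(K)$ are therefore at least $1/4$. So $\|d\nu_x/d\gamma\|_2\lesssim1$, and the Cauchy--Schwarz inequality gives the moment bound. The density $d\pi/d\mu_f$ at $x$ is proportional to $e^{\eta|\nabla f(x)|^2/4}\gamma(e^{-r/2})\widehat\nu(K)\asymp1$.

Finally, let $v=(u-Ru(x))1_K$, so that $\widehat\nu(v)=0$. Two applications of H\"older's inequality give
\[
p(x)|Qu(x)-Ru(x)|=|(\widehat q-\widehat\nu)(v)|\lesssim\varepsilon\|v\|_{4/3}\le\varepsilon\,\widehat\nu(v^2)^{1/2}\Big\|\frac{d\gamma}{d\widehat\nu}\Big\|_2^{1/2}\lesssim\varepsilon\sqrt{\Var_x(u)}.
\]
This completes the proof. \qed

\subsubsection{Proof of Lemma~\ref{lem:poincare}}

Let $w=Ru$ and $F=w^2\min\{1,\dist(\cdot,U)/\rho\}$. Let $F_\epsilon(x)$ be the maximum of $F$ over the points of $K$ within distance $\epsilon$ of $x$. For $s>0$ we have $\{F>s\}\subset K\setminus U$ and $\{F>s\}_\epsilon\subset\{F_\epsilon\ge s\}$. Integrating over $s$ gives
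\[
\int(F_\epsilon-F)\,d\mu_f\ge\epsilon(\C-o(1))\int F\,d\mu_f\qquad\text{as }\epsilon\to0.
\]
Since $F$ is Lipschitz, the reverse Fatou lemma yields
\[
\C\int_{K\setminus U_\rho}w^2\,d\mu_f\le2\int|w||\nabla w|\,d\mu_f+\frac1\rho\int_{U_\rho}w^2\,d\mu_f .
\]
Multiply by $\eta\C$, and use $2\C|w||\nabla w|\le\C^2w^2/2+2|\nabla w|^2$ and $\pi\asymp\mu_f$. We obtain
\[
\eta\C^2\|w\|^2\lesssim\eta\|\nabla w\|^2+\ip w{\kappa w}.
\]
The gradient term is $O(\En(u))$ by~\eqref{basic}. In the other two terms we may replace $w$ by $u$, because $\eta\C^2\le\kappa_0\le1$ and $\|u-w\|^2\le\En(u)$. \qed

\subsubsection{Proof of Lemma~\ref{lem:tail}}

The substochastic kernel $M=(1+p\kappa)^{-1}P$ agrees with $P$ outside $U_\rho$. Hence $\Pr(\tau\ge k\mid x_0=x)\le M^k1(x)$. Since $I-M=\frac p{1+p\kappa}\mathcal A$, we have $\|(I-M)u\|\ge\frac\lambda5\|u\|$. For $0<s<1$, the operator $I-sM$ is invertible on bounded functions, and $\|(I-sM)u\|\ge(s\lambda/5-(1-s))\|u\|$. The sequence $M^j1$ is non-increasing, so for integers $n,k\ge1$,
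\[
(I-sM)^{-n}1=\sum_{j\ge0}\binom{j+n-1}{n-1}s^jM^j1\ge s^k\binom{k+n}nM^k1\ge s^k(k/n)^nM^k1 .
\]
Taking norms and letting $s\to1$ gives $\|M^k1\|\le(5n/(\lambda k))^n$. The uniform law has density $O(e^B)$ with respect to $\pi$. Therefore $\Pr(\tau\ge k)\lesssim e^{B-n}$ for $k\ge5en/\lambda$. It remains to take $n=B+\log(1/\delta)+O(1)$. \qed

\subsection{Finite values of $D$}\label{app:D}

Let $k$ be the number of iterations, and put $s=\log(2k/\delta)$. Jensen's inequality over the coordinates gives $\E e^{\bmax^2|g|^2/d}\le e^{G^2\bmax^2}$. By~\eqref{base}, we thus have $\eta^2|g|^2\le c\,\eta(1+s)$ with probability at least $1-e^{-s}$. With the same probability, $|Z|\le\sqrt d+\sqrt{2s}$. So if $D\ge4\sqrt{2\eta\max\{d,s\}}$, the run coincides with the run for $D=\infty$ except with probability $\delta$. When $d\ge s$, this includes the value $D=4\sqrt{2\eta d}$ of~\cite{ZLC}.

\section{Proof of Theorem~\ref{thm:convex}}\label{app:convex}

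We first check that $f$ is extendable. By Assumption~\ref{ass}, $K$ has non-empty interior and the two functions $\frac L2|x|^2\pm f$ are convex on $K$. So $\nabla f$ is $L$-Lipschitz in the interior. The Taylor inequality determines $\nabla f$ uniquely at boundary points, so there it equals its limit from the interior. Wells's theorem~\cite{Wel,ALM} provides an extension with $M$-Lipschitz gradient provided that, for all $x,y\in K$,
\[
f(y)-f(x)-\tfrac12(\nabla f(x)+\nabla f(y))\cdot(y-x)\le\tfrac M4|x-y|^2-\tfrac1{4M}|\nabla f(x)-\nabla f(y)|^2 .
\]
The left side is at most $\frac L2|x-y|^2$, so $M=3L$ works. Hence $m=d$, $\varepsilon\le\eta\sqrt d\Lambda$ and $\varepsilon^2\le\eta\Lambda$.

Put $s=2\eta/(1-\eta L)$. The measure $\nu_x$ has a $(1/s)$-strongly convex potential on the convex set $K$. The Brascamp--Lieb inequality~\cite{BL} therefore gives
\begin{equation}\label{BL}
\Var_x(v)\le s\,\nu_x(|\nabla v|^2)\qquad\text{for smooth }v.
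\end{equation}
Fix $u$, and let $w=Ru$ and $a=\nabla w$. Define
\[
\Gamma(x)=\Var_x\big(u(y)-a(x)\cdot y\big)+\Big[s|a(x)|^2-\Var_x(a(x)\cdot y)\Big],\qquad\overline\Gamma=\int\Gamma\,d\pi .
\]
Both summands of $\Gamma$ are non-negative, the second by~\eqref{BL}. The next lemma is the discrete Bochner inequality.

\begin{lemma}\label{lem:bochner}
We have $\overline\Gamma\le4\|(I-R)u\|^2+4\eta L\,\En(u)$ and $\eta|\nabla^2w(x)|\lesssim\sqrt{\Gamma(x)}$.
\end{lemma}

Two further lemmas handle the boundary. Let $\theta_t(x)=\Pr(x+\sqrt{2t}Z\notin K)$, and let $b(x)=\int y\,Q(x,dy)-m_x$ be the error in the mean of a step.

\begin{lemma}\label{lem:mean}
For $x\in K$, we have $|b(x)+\eta(I-R)\nabla f(x)|\lesssim\varepsilon\sqrt\eta\,\theta_{9\eta}(x)$.
\end{lemma}

\begin{lemma}\label{lem:trace}
For $t>0$ and Lipschitz $v\ge0$, we have $\int_Kv\,\theta_t\,dx\lesssim\sqrt t\int_K(\hmax^{-1/2}v+|\nabla v|)\,dx$.
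\end{lemma}

We use these lemmas to improve the bound on the last term of~\eqref{identity}. Lemma~\ref{lem:step}, applied at each $x$ to the function $u(y)-a(x)\cdot y$, gives $(Q-R)u=a\cdot b+O(\varepsilon\sqrt\Gamma)$. By Lemma~\ref{lem:mean},
\[
|\ip u{(Q-R)u}|\lesssim\varepsilon\|u\|\overline\Gamma^{1/2}+\underbrace{\eta\Big|\int u\,a\cdot(I-R)\nabla f\,d\pi\Big|}_{T_1}+\underbrace{\varepsilon\sqrt\eta\int|u||a|\,\theta_{9\eta}\,d\pi}_{T_2}.
\]

\paragraph{The interior term}
By reversibility, the integral in $T_1$ equals
\[
\frac12\iint\big(u(x)a(x)-u(y)a(y)\big)\cdot\big(\nabla f(x)-\nabla f(y)\big)\,\nu_x(dy)\pi(dx).
\]
Write the first factor as $u(x)(a(x)-a(y))+a(y)(u(x)-u(y))$. The second factor has norm at most $L|x-y|$, and $\nu_x(|y-x|^2)\lesssim\eta d$. By~\eqref{energy}, \eqref{BL} and Lemma~\ref{lem:bochner}, we have $\sum_i\En(a_i)\le s\|\nabla^2w\|^2\lesssim\overline\Gamma/\eta$. The Cauchy--Schwarz inequality, symmetry and~\eqref{basic} now give
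\[
T_1\lesssim\eta L\sqrt{\eta d}\,\Big(\|u\|(\overline\Gamma/\eta)^{1/2}+\|a\|\En(u)^{1/2}\Big)\lesssim\varepsilon\Big(\|u\|\overline\Gamma^{1/2}+\En(u)\Big).
\]

\paragraph{The boundary term}
Use $|u|\le|u-w|+|w|$, and apply Lemma~\ref{lem:trace} to $v=|w||a|e^{-f}$. Since $\pi\asymp\mu_f$ and $\|w\|\le\|u\|$,
\begin{align*}
T_2&\lesssim\varepsilon\sqrt\eta\,\|u-w\|\|a\|+\varepsilon\eta\Big((G+\hmax^{-1/2})\|u\|\|a\|+\|a\|^2+\|u\|\|\nabla^2w\|\Big)\\
&\lesssim\varepsilon\Big(\En(u)+\|u\|\sqrt{\eta(G^2+1/\hmax)\En(u)}+\|u\|\overline\Gamma^{1/2}\Big).
\end{align*}

\paragraph{Combining the terms}
Lemma~\ref{lem:bochner} and the inequality $\En(u)\le\|u\|\|(I-R)u\|$ yield
\[
|\ip u{(Q-R)u}|\lesssim\varepsilon\|u\|\Big(\|(I-R)u\|+\sqrt{\eta(\Lambda+1/\hmax)\En(u)}\Big).
\]
Next, $(I-R)u=\mathcal Au-\kappa u+(Q-R)u$. We have $\|\kappa u\|^2\le\kappa_0\En_\kappa(u)$ and $\|(Q-R)u\|^2\lesssim\eta\Lambda\En(u)$. Substituting these bounds and using Lemma~\ref{lem:poincare}, we get
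\begin{align*}
|\ip u{(Q-R)u}|&\lesssim\varepsilon\|u\|\|\mathcal Au\|+\varepsilon\|u\|\sqrt{\eta(\Lambda+1/\hmax+\C/\rho+\C^2)\,\En_\kappa(u)}\\
&\lesssim\varepsilon\|u\|\|\mathcal Au\|+\varepsilon\Big(1+\frac{\sqrt{\Lambda+1/\hmax+\C/\rho}}\C\Big)\En_\kappa(u).
\end{align*}
By~\eqref{base} and~\eqref{linear}, the coefficient of $\En_\kappa(u)$ is at most $2c$. That term can be absorbed in~\eqref{identity}, which leaves $\En_\kappa(u)\lesssim\|u\|\|\mathcal Au\|$. Lemmas~\ref{lem:poincare} and~\ref{lem:tail} finish the proof. \qed

\subsection{Proof of Lemma~\ref{lem:bochner}}

By~\eqref{grad}, $\Gamma(x)=\Var_x(u)-(4\eta-s)|a(x)|^2$, and $4\eta-s=(1-2\eta L)s$. Invariance of $\pi$ and~\eqref{BL} give
\[
s\|a\|^2=s\int R|\nabla w|^2\,d\pi\ge\int\Var_x(w)\,d\pi=\ip u{R^2(I-R^2)u}.
\]
Consequently,
\begin{align*}
\overline\Gamma&\le\ip u{(I-R^2)u}-(1-2\eta L)\ip u{R^2(I-R^2)u}\\
&=\|(I-R^2)u\|^2+2\eta L\ip u{R^2(I-R^2)u}.
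\end{align*}
The first claim follows because $0\le R\le I$.

For the second claim, fix $x$ and a symmetric matrix $M$ with $|M|=1$. Put $q(y)=(y-m_x)^\top M(y-m_x)$ and $l(y)=a(x)\cdot y$. Differentiating~\eqref{grad} gives
\[
4\eta^2\tr(M\nabla^2w(x))=\Cov_x(q,u)=\Cov_x(q,u-l)+\Cov_x(q,l).
\]
By~\eqref{BL}, $\Cov_x(y)\preceq sI$ and $\Var_x(q)\le s\,\nu_x(|\nabla q|^2)\le4s^2$. Hence $|\Cov_x(q,u-l)|\le2s\sqrt{\Gamma(x)}$. The bilinear form
\[
\mathcal D(v,v')=s\,\nu_x(\nabla v\cdot\nabla v')-\Cov_x(v,v')
\]
is positive semidefinite, again by~\eqref{BL}. Since $\nu_x(\nabla q)=0$ and $\nabla l$ is constant,
\[
|\Cov_x(q,l)|=|\mathcal D(q,l)|\le\sqrt{\mathcal D(q,q)\mathcal D(l,l)}\le2s\sqrt{\Gamma(x)}.
\]
Taking the supremum over $M$ proves the claim. \qed

\subsection{Proof of Lemma~\ref{lem:mean}}

We use the notation of Appendix~\ref{app:step}. Put $\sigma=\widehat q-\widehat\nu$ and $\beta=\gamma(K^c)^{1/2}$. By~\eqref{Lfour}, both $\widehat q(K^c)$ and $\widehat\nu(K^c)$ are $O(\beta)$. We have $\widehat q(K)\,b(x)=\sigma((y-m_x)1_K)$ and $\sigma(1)=0$, so
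\[
b(x)=\sigma(y)+\widehat q(K^c)\,b(x)-\sigma\big((y-m_x)1_{K^c}\big).
\]
Lemma~\ref{lem:step} gives $|b(x)|\lesssim\varepsilon\sqrt\eta$ and $|m_x-x|\lesssim\sqrt\eta$. Test the last term against a unit vector, and apply H\"older's inequality with exponents $(4,4,2)$. This shows that $|b(x)-\sigma(y)|\lesssim\varepsilon\sqrt\eta\,\beta$.

The mean of $\widehat q$ is $x-\eta\nabla f(x)$. Integration by parts on $\R^d$ shows that the mean of $\widehat\nu$ is $x-\eta\,\widehat\nu(\nabla f)$. Thus $\sigma(y)=\eta\,\widehat\nu(V)$, where $V(y)=\nabla f(y)-\nabla f(x)$. Moreover,
\[
|\widehat\nu(V)-\nu_x(V)|=|\widehat\nu(V1_{K^c})-\widehat\nu(K^c)\nu_x(V)|\lesssim L\sqrt{\eta d}\,\beta,
\]
and $\nu_x(V)=-(I-R)\nabla f(x)$. It remains to prove that $\beta\lesssim\theta_{9\eta}(x)$.

The density of $\gamma$ with respect to $N(x,2\eta I)$ has $L^2$ norm $O(1)$, so $\beta\lesssim\theta_\eta(x)^{1/4}$. We may assume that $\theta_{9\eta}(x)<1/2$. The convex set $K'=(K-x)/\sqrt{18\eta}$ then has standard Gaussian measure $\Phi(t)$ for some $t>0$, where $\Phi$ is the normal distribution function. Every half-space containing $K'$ has measure at least $\Phi(t)$, so $K'$ contains the centered ball of radius $t$. By convexity, $3K'$ contains the $2t$-neighborhood of $K'$. The Gaussian isoperimetric inequality~\cite{BGL} states that this neighborhood has measure at least $\Phi(3t)$. Therefore
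\[
\theta_\eta(x)^{1/4}\le(1-\Phi(3t))^{1/4}\le e^{-9t^2/8}\lesssim1-\Phi(t)=\theta_{9\eta}(x),
\]
as required. \qed

\subsection{Proof of Lemma~\ref{lem:trace}}

Define $X_t=-\int_0^t\nabla H_r1_K\,dr$. Since
\[
\nabla H_r1_K(x)=(2r)^{-1/2}\,\E\big[Z\,1\{x+\sqrt{2r}Z\in K\}\big],
\]
the field $X_t$ is continuous and $|X_t|\le\sqrt{2t}$. By the heat equation, its divergence in the interior of $K$ is $1-H_t1_K=\theta_t$. Apply the divergence theorem with the integral over $r$ truncated near $0$, and then remove the truncation. This gives
\begin{equation}\label{div}
\int_Kv\,\theta_t=\int_{\partial K}v\,X_t\cdot n-\int_K\nabla v\cdot X_t,
\end{equation}
where $n$ is the outer unit normal.

Let $x\in\partial K$ and $r\le\hmax$. The event $x+\sqrt{2r}Z\in K$ has probability at least $1/3$, and convexity forces $-n\cdot Z\ge0$ on it. As $\Pr(0\le-n\cdot Z\le1/2)\le1/5$, we get $-n\cdot\nabla H_r1_K(x)\ge(2r)^{-1/2}/15$. Hence $X_{\hmax}\cdot n\ge\sqrt{2\hmax}/15$. Equation~\eqref{div} with $t=\hmax$ now yields
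\[
\int_{\partial K}v\lesssim\int_K(\hmax^{-1/2}v+|\nabla v|).
\]
Substituting this into~\eqref{div} for general $t$ proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The notation of this appendix is independent of the previous two. We describe two periodic chains with a drift, turn the drift into a trap, and realize the trap as an instance of SGLD.

\subsection{Two periodic chains}

Let $\alpha\le1/20$ be a small universal constant. Assume that $\eta\le\alpha^2$, and put $n=\min\{d-2,\lfloor\alpha^2/\eta\rfloor\}$. Then $n\ge1$ and $\eta n\le\alpha^2$. For $z=(z_0,\dots,z_n)\in\R^{n+1}$, define
\begin{gather*}
S(z)=\frac1{\sqrt n}\sum_{i=1}^n\cos z_i,\qquad\omega(z)=\cos z_0\,\sin S(z),\\
\Sigma(z)=\operatorname{diag}(0,\ 1+\sin z_0\cos z_1,\ \dots,\ 1+\sin z_0\cos z_n).
\end{gather*}
We have $|\omega|\le1$, $|\nabla\omega|\le1$, $\|\nabla^2\omega\|_{\rm op}\le5$ and $0\preceq\Sigma\preceq2I$. Each of the following models specifies a number $t$ and a Markov kernel $Q$.
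\begin{itemize}
\item Model I: $t=\eta$ and $Q(z,\cdot)=N\big(z-\alpha\eta\nabla\omega(z),\,2\eta I+\eta^2\Sigma(z)\big)$.
\item Model II: $t=1$ and $Q(z,dy)\propto(1-\alpha\omega(y))\,N\big(z,\,2I+\eta\Sigma(z)\big)(dy)$.
\end{itemize}
Define $\Sigma^-$ and $Q^-$ by replacing $\sin z_0$ with $-\sin z_0$ in $\Sigma$. Since $\omega$ is even in $z_0$, the kernel $Q^-$ is the mirror image of $Q$.

\begin{lemma}\label{lem:ratchet}
If $\alpha$ is small enough, then in each model there is a function $u$ such that for all $z$:
\begin{enumerate}
\item $|u(z)-z_0|\le1$;
\item $Qu(z)-u(z)\le-c\,\alpha\eta t\sqrt n$;
\item $\E\exp(2|u(y)-u(z)|/\sqrt t)\lesssim1$, both for $y\sim Q(z,\cdot)$ and for $y\sim Q^-(z,\cdot)$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:ratchet}. Fix such an $\alpha$, and put $\sigma=\sqrt{\eta/t}\le1$ and $\ell=1/(40\C)$. We choose $c_0$ so small that $\ell\ge24$.

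\subsection{Proof of the theorem}

\paragraph{The trap}
Consider a chain in the variable $x=\sigma z$, with coordinates $x^{(0)},\dots,x^{(n)}$. It moves by $Q$ when $x^{(0)}\in[0,\ell)+2\ell\Z$, and by $Q^-$ otherwise. It may also stay in place, with a state-dependent probability of at most $1/10$. Suppose that it starts with $|x^{(0)}-o|\le\ell/2-1$ for some $o\in2\ell\Z$. Stop it when $|x^{(0)}-o|\ge\ell-5$.

Let $\Delta$ be the increment of $\sigma u(z)$ in one step. By Lemma~\ref{lem:ratchet}, $\E[\Delta^2e^{|\Delta|}]\le A_1\eta$ at every state, for a universal $A_1\ge1$. When $o<x^{(0)}<o+\ell$, we also have $\E\Delta\le-\eta v_0$, where $v_0\le1$ and $v_0\asymp\sqrt{\eta tn}$. Note that $v_0\asymp\min\{\eta\sqrt d,\sqrt\eta\}$ in Model I, and $v_0\asymp\min\{\sqrt{\eta d},1\}$ in Model II.

Set $\lambda=v_0/A_1$, $Y=\lambda(\sigma u(z)-o-\ell/2)$ and $\Psi(s)=e^{s_+}-1-s_+$. Initially $\Psi(Y)=0$. Before stopping, $Y>0$ implies $o<x^{(0)}<o+\ell$. Taylor's theorem therefore gives
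\[
\E\Psi(Y+\lambda\Delta)-\Psi(Y)\le-\lambda\eta v_0(e^{Y_+}-1)+\tfrac12A_1\eta\lambda^2e^{Y_+}\le\tfrac12A_1\eta\lambda^2 .
\]
At an exit to the right, $Y\ge\lambda(\ell/2-6)\ge\lambda\ell/4$. Comparing power series shows that $\Psi(s)\ge\frac12s^2e^{s/3}$ for $s\ge0$. We apply optional stopping, and treat exits to the left by reflection, to obtain
\begin{equation}\label{trap}
\Pr(\text{the chain stops within $k$ steps})\le32A_1\,k\,\eta\,\ell^{-2}e^{-\lambda\ell/12}.
\end{equation}
Let $k$ be the integer part of the bound in the theorem. For small $c_0$, the right side of~\eqref{trap} is at most $1/10$.

\paragraph{The instances}
Write $x=(x^{(0)},\dots,x^{(d-1)})\in\R^d$ and $z(x)=(x^{(0)},\dots,x^{(n)})/\sigma$. The last coordinate does not enter $z(x)$. We choose a large radius $r$ and then a small width $a$, both depending on $(d,\eta,\C)$. Fix a smooth $\zeta:\R\to[0,1]$ that vanishes on $(-\infty,4]$ and equals $1$ on $[5,\infty)$. Let
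\[
\beta(x)=\zeta\big(\dist(x^{(0)},\ell+2\ell\Z)\big)\,\zeta(r-|x|).
\]
For Model I, take $K=\{|x|\le r\}$ and $f(x)=\beta(x)+\alpha(1+\omega(z(x)))$. For Model II, take $f=\beta$ and
\begin{gather*}
K=\big\{x:\ |x|\le r,\ \dist(x^{(d-1)}/a,\Z)\le\theta(x)/2\big\},\\
\theta(x)=\max\big\{0.95(1-\alpha\omega(z(x))),\ \min\{1,|x|-r+2\}\big\}\in[0.9,1].
\end{gather*}
This set is a ball with thin layers removed. Its local density is $\theta$, and nothing is removed where $|x|\ge r-1$. In both models, let
\[
U=\{x\in K:\ \dist(x^{(0)},\ell+2\ell\Z)\le1\ \text{ or }\ |x|\ge r-3\}.
\]
Let $g(x)$ be Gaussian with mean $\nabla f(x)$. Its covariance, padded with zeros, is $\Sigma(z(x))$ if $x^{(0)}\in[0,\ell)+2\ell\Z$, and $\Sigma^-(z(x))$ otherwise.

On all of $\R^d$ we have $0\le f\le2$, $|\nabla f|\lesssim1$ and $\|\nabla^2f\|_{\rm op}\lesssim1$. The covariance of $g$ is at most $2I$. So $f$ is extendable, and the last two conditions of Assumption~\ref{ass} hold with the stated constants.

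\paragraph{The condition on the domain}
Let $x\in K$ and $y=x+sZ$ with $0<s\le\sqrt2$. The point $x$ lies on the boundary of a ball of radius $r/2$ contained in $\{|y|\le r\}$. Hence
\[
\Pr(|y|\le r)\ge\Pr(Z^{(0)}\ge\sqrt2|Z|^2/r)\ge0.45
\]
for large $r$. This settles Model I. For Model II there are three cases. Each $o(1)$ below refers to $a\to0$ and is uniform in $x$ and $s$.
\begin{itemize}
\item If $s\ge\sqrt a$, then $y^{(d-1)}/a$ modulo $1$ is within $o(1)$ of uniform in total variation. So $\Pr(y\in K)\ge0.45-0.1-o(1)$.
\item If $s<\sqrt a$ and $|x|\ge r-1/2$, then $\theta(y)=1$ with probability $1-o(1)$. So $\Pr(y\in K)\ge0.45-o(1)$.
\item If $s<\sqrt a$ and $|x|<r-1/2$, then $|y|\le r$ with probability $1-o(1)$. Put $s'=\min\{1,s/a\}$. We have $|\theta(y)-\theta(x)|\le\operatorname{Lip}(\theta)\sqrt a\,s'|Z|$, while $y^{(d-1)}/a$ modulo $1$ has density $O(1/s')$. So replacing $\theta(y)$ by $\theta(x)$ changes the probability by $o(1)$. The set $\{\dist(\cdot,\Z)\le\theta(x)/2\}$ has gaps of length at most $0.1$. On one side of $x^{(d-1)}/a$, every gap is preceded by an interval of the set of length $0.45$, on which the Gaussian density is larger. Thus $\Pr(y\in K)\ge\frac12\cdot\frac{0.45}{0.55}-o(1)$.
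\end{itemize}
All three bounds exceed $1/3$ for small $a$.

\paragraph{The restricted Cheeger constant}
For $A\subset K\setminus U$ and $\epsilon<1$, let $w=(1-\dist(\cdot,A)/\epsilon)_+$. This function vanishes where $|x|\ge r-2$ and where $x^{(0)}\in\ell+2\ell\Z$. Hence $\int w\le2\ell\int|\nabla w|$ along every line parallel to the $x^{(0)}$-axis. In Model I this gives $\int_Kw\le2\ell\int_K|\nabla w|$.

In Model II it gives the same inequality on $K_0=\{\dist(x^{(d-1)}/a,\Z)\le1/4\}$. On the support of $w$, the set $K$ coincides with a disjoint union of segments parallel to the last axis. Each segment $E$ has length at most $a$ and meets $K_0$ in length $a/2$. Therefore $\int_Ew\le2\int_{E\cap K_0}w+a\int_E|\nabla w|$. In both models we conclude that
\[
\vol(A)\le\int_Kw\le5\ell\int_K|\nabla w|\le\frac{5\ell}\epsilon\vol(A_\epsilon\setminus A).
\]
Since $0\le f\le2$, we get $\C_f(K\setminus U)\ge e^{-2}/(5\ell)\ge\C$.

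\paragraph{SGLD follows the trapped chain}
As $r\to\infty$, the fraction of the ball on which $\dist(x^{(0)},2\ell\Z)\le\ell/2-1$ tends to $(\ell-2)/(2\ell)>0.45$. As $a\to0$, the removed layers take at most a fraction $0.1+o(1)$ of this region. So the initial condition of the trap holds with probability at least $0.4$. The expected length of a step is bounded independently of $r$ and $a$. Hence, for large $r$, the iterates $x_0,\dots,x_k$ stay in $\{|x|<r-5\}$ with probability at least $0.99$, and so do the proposals.

In that region, and before the stopping time, $\beta=1$ and $\nabla\beta=0$. In Model I, the first $n+1$ coordinates of SGLD then follow the trapped chain exactly. In Model II, the last coordinate of a proposal $y$ receives independent $N(0,2\eta)$ noise. Given the past and the other coordinates, $y$ is thus accepted with probability $0.95(1-\alpha\omega(z(y)))+o(1)$, uniformly as $a\to0$. For small $a$, we can therefore couple SGLD with the trapped chain for $k$ steps, with failure probability at most $0.01$.

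By~\eqref{trap}, with probability at least $0.4\cdot0.9-0.02>1/3$ we have $f(x_j)\ge\beta(x_j)=1$ for all $j\le k$. On $U_1$ we have $\beta=0$ and $f\le2\alpha$. This proves the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:ratchet}}\label{app:ratchet}

In this proof, hidden constants do not depend on $\alpha$. Periodic means $2\pi$-periodic in every coordinate. We write $\overline\varphi$ for the average of a periodic function, and $\ip\varphi\psi=\overline{\varphi\psi}$. Let $H=H_t$, and let $Q^0$ be the kernel $Q$ with $\Sigma$ replaced by $0$.

\paragraph{Heat kernel estimates}
For a bounded periodic function $V$ with values in any Euclidean space,
\begin{equation}\label{heat}
\|\nabla H_sV\|_\infty\lesssim s^{-1/2}e^{-s/2}\|V\|_\infty .
\end{equation}
Indeed, $\partial_iH_sV$ is the expectation of $V$ times the score of the $i$-th wrapped Gaussian coordinate. These scores are orthogonal. Their common variance is at most $1/(2s)$, and the Fourier series of the wrapped density shows that it is $O(e^{-2s})$ for $s\ge1$. Bessel's inequality gives~\eqref{heat}.

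For bounded periodic $\varphi$, let $\Gr\varphi=\sum_{j\ge0}H^j(\varphi-\overline\varphi)$. The series converges uniformly. Summing~\eqref{heat} over $s=jt$ gives
\begin{equation}\label{green}
\Gr\varphi=\varphi-\overline\varphi+H\Gr\varphi,\qquad\|\nabla H\Gr\varphi\|_\infty\lesssim\|\varphi\|_\infty/t.
\end{equation}
By the Gaussian Poincar\'e inequality, $\Gr\varphi$ has standard deviation $O(\|\varphi\|_\infty/\sqrt t)$ under $H(z,\cdot)$.

\paragraph{A function with constant drift}
For $0\le s<1$, we have $1+\chi^2(N(m,1+s)\,\|\,N(0,1))=(1-s^2)^{-1/2}e^{m^2/(1-s)}$. Taking products over coordinates shows that, in both models,
\begin{equation}\label{chi}
\chi^2\big(Q(z,\cdot)\,\|\,H(z,\cdot)\big)\lesssim\alpha^2t+\eta^2n\lesssim\alpha^2t.
\end{equation}
The same holds for $Q^0$ and $Q^-$. By the Cauchy--Schwarz inequality, $T=(Q-H)\Gr$ has norm $O(\alpha)$ on bounded periodic functions. Likewise, the periodic function $b=Qz_0-z_0$ is $O(\alpha t)$. Define
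\[
\varphi=(I-T)^{-1}b=O(\alpha t),\qquad u=z_0+\Gr\varphi .
\]
Then $Qu-u=b+T\varphi-(\varphi-\overline\varphi)=\overline\varphi$ is constant.

By~\eqref{green}, $u$ is within $O(t)$ of an $O(1)$-Lipschitz function, and $Hu-u=O(t)$. Gaussian concentration gives $\E\exp(4|u(y)-u(z)|/\sqrt t)\lesssim1$ for $y\sim H(z,\cdot)$. Property~3 follows from~\eqref{chi} and the Cauchy--Schwarz inequality.

Define $T^0,b^0,\varphi^0,u^0$ in the same way from $Q^0$. Both $Q^0$ and $H$ commute with the reflection $z_0\mapsto-z_0$. So $\varphi^0$ is odd in $z_0$, and $Q^0u^0=u^0$. The periodic function $H\Gr\varphi^0$ is $O(\alpha)$-Lipschitz and vanishes at $z_0=0$, so $\|\Gr\varphi^0\|_\infty\lesssim\alpha$. Put $\psi=(Q-Q^0)u^0=b-b^0+(T-T^0)\varphi^0$. Then
\begin{equation}\label{diff}
\varphi-\varphi^0=(I-T)^{-1}\psi,\qquad\overline\varphi=\overline\psi+O(\alpha\|\psi\|_\infty).
\end{equation}

\paragraph{The effect of the gradient noise}
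Let $\omega'=-\partial_0\omega=\sin z_0\sin S$ and $J=S\sin z_0$. Then $HJ=e^{-2t}J$ and $\overline{|J|}\le1$. Since $\overline{S^2}=1/2$, $\overline{S^4}\le3/4$ and $S\sin S\ge S^2-S^4/6$, we have $\ip J{\omega'}\ge3/16$. We claim that there is a smooth periodic $W$ with
\begin{equation}\label{W}
\|\nabla^2W\|_\infty\lesssim\alpha,\qquad\|\nabla^3W\|_\infty\lesssim\alpha/\sqrt t,\qquad\ip JW\gtrsim\alpha,
\end{equation}
such that, for some $z'$ with $|z'-z|\le\sqrt{\eta t}$,
\begin{equation}\label{psi}
\psi(z)=\E\,W\big(z'+\sqrt{\eta t}\,\Sigma(z)^{1/2}Z\big)-W(z')+O(\alpha^2\eta t\sqrt n).
\end{equation}

In Model I, take $W=H\Gr\varphi^0$ and $z'=z-\alpha\eta\nabla\omega(z)$. Then~\eqref{psi} holds with no error term. The equation for $\varphi^0$ reads
\[
\varphi^0(z)=\alpha\eta\,\omega'(z)+W(z')-W(z).
\]
Differentiating it and using $\|\nabla W\|_\infty\lesssim\alpha$ gives $\|\nabla\varphi^0\|_\infty\lesssim\alpha\eta(1+\|\nabla^2W\|_\infty)$. On the other hand, $\nabla W=\sum_{j\ge1}H_{j\eta}\nabla\varphi^0$. Applying~\eqref{heat} once, and then twice, to each summand gives
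\[
\|\nabla^2W\|_\infty\lesssim\eta^{-1}\|\nabla\varphi^0\|_\infty,\qquad\|\nabla^3W\|_\infty\lesssim\eta^{-3/2}\|\nabla\varphi^0\|_\infty .
\]
These norms are finite because $W$ is smooth and periodic. For small $\alpha$ we conclude that $\|\nabla\varphi^0\|_\infty\lesssim\alpha\eta$, which proves the first two bounds in~\eqref{W}. The third holds because $\ip JW=\ip J{\varphi^0}/(e^{2\eta}-1)$ and $\varphi^0=\alpha\eta\,\omega'+O(\alpha^2\eta)$.

In Model II, let $\widetilde H(z,\cdot)=N(z,2I+\eta\Sigma(z))$. Its total variation distance from $H(z,\cdot)$ is $O(\eta\sqrt n)$. Fix $z$, and put
\begin{align*}
F(y)&=(1-\alpha\omega(y))(u^0(y)-u^0(z))\\
&=(1-\alpha\omega(y))(y_0-z_0)+\Gr\varphi^0(y)-\Gr\varphi^0(z)+O(\alpha^2).
\end{align*}
The identity $Q^0u^0=u^0$ says that $HF(z)=0$. Hence $\psi(z)=(\widetilde H-H)F(z)/(1-\alpha\widetilde H\omega(z))$. Under both Gaussians, $y_0-z_0$ has variance $2$ and is independent of the other coordinates. Integration by parts therefore replaces $(1-\alpha\omega(y))(y_0-z_0)$ by $2\alpha\omega'(y)$. With $V=2\alpha\omega'+\Gr\varphi^0=O(\alpha)$, we obtain
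\[
\psi=(\widetilde H-H)V+O(\alpha^2\eta\sqrt n).
\]
This is~\eqref{psi} with $W=HV$ and $z'=z$. The derivative bounds in~\eqref{W} follow from~\eqref{heat}. The same integration by parts gives $\varphi^0=b^0+O(\alpha^2)=2\alpha H\omega'+O(\alpha^2)$. So $\ip JW=2\alpha\ip J{\omega'}/(e^2-1)+O(\alpha^2)\gtrsim\alpha$, and the claim is proved.

\paragraph{The size of the drift}
By the heat equation, the main term of~\eqref{psi} equals
\[
\frac{\eta t}2\int_0^1\E\tr\Big(\Sigma(z)\,\nabla^2W\big(z'+\sqrt{s\eta t}\,\Sigma(z)^{1/2}Z\big)\Big)\,ds .
\]
The argument of $\nabla^2W$ is at expected distance $O(\sqrt{\eta tn})$ from $z$. Using~\eqref{W}, $|\Sigma|\le2\sqrt n$ and $\sqrt{\eta n}\le\alpha$, we get
\[
\psi=\frac{\eta t}2\tr(\Sigma\nabla^2W)+O(\alpha^2\eta t\sqrt n),\qquad\|\psi\|_\infty\lesssim\alpha\eta t\sqrt n .
\]
Two integrations by parts give
\[
\overline{\tr(\Sigma\nabla^2W)}=\sum_{i=1}^n\ip{\partial_i^2\Sigma_{ii}}W=-\sqrt n\,\ip JW.
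\]
By~\eqref{diff} and~\eqref{W}, we have $\overline\varphi\le-c\,\alpha\eta t\sqrt n$ for small $\alpha$. This is property~2.

Finally, $H\Gr(\varphi-\varphi^0)$ has mean zero, and the torus has diameter $O(\sqrt n)$. By~\eqref{green} and~\eqref{diff},
\[
\|\Gr(\varphi-\varphi^0)\|_\infty\lesssim\sqrt n\,\|\psi\|_\infty/t\lesssim\alpha\eta n\le\alpha.
\]
Together with $\|\Gr\varphi^0\|_\infty\lesssim\alpha$, this proves property~1. \qed

\end{document}
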